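# Learned Regularization Repairs Retraining Under Linear Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a regularizer that steers retraining to a performatively optimal model can be learned from data. Kabra and Patel (2024) constructed one for the scalar squared loss, given exact expectations and the parameters of the shift. We learn one from a single sample per round, for linear shifts of any dimension with unknown location, scale and base distribution, and for losses that need not be convex or smooth. The deployed models approach the optimal risk at rate $\tilde O(t^{-1/2})$, which is optimal up to logarithms. If only the final model matters, the bound is also polynomial in the dimensions. Neither low-order moments nor a deployment schedule fixed in advance can give these guarantees.

## 1 Introduction

People respond to the models that make decisions about them, so a deployed model helps determine the data on which it is judged. Perdomo et al. (2020) describe this with a map $\mathcal D$ from models to distributions and with the *Performative Risk*

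$$\mathrm{PR}(\theta):=\mathbb E_{z\sim\mathcal D(\theta)}[\ell(z;\theta)].$$

The usual response to such drift is to refit the model on the latest data. This is *Repeated Risk Minimization*:

$$\theta_t\in\arg\min_{\theta\in\Theta}\ \mathbb E_{z\sim\mathcal D(\theta_{t-1})}[\ell(z;\theta)].$$

Its fixed points can lie far from the set $\Theta_{\rm PO}$ of minimizers of $\mathrm{PR}$. We measure a model by its excess risk

$$\mathcal E(\theta):=\mathrm{PR}(\theta)-\min_{\Theta}\mathrm{PR}.$$

Kabra and Patel (2024, Theorem 4.1) showed that a ridge penalty removes this discrepancy for a scalar linear shift with squared loss. Their penalty depends on the unknown shift parameters, and their finite-sample result (Theorem 4.2) covers only mean shifts. They asked for regularizers that are learned during deployment, and for results on classification losses.

Theorem 4.1 below answers both questions for well-conditioned linear shifts. It also improves on the best rates we know for this class from algorithms of any kind. Without convexity, Jagadeesan et al. (2022) obtain regret $\tilde O(\sqrt T)$ when only the location moves. When the scale moves too, their general bound gives regret $\tilde O(T^{(d+1)/(d+2)})$ and excess risk $\tilde O(T^{-1/(d+2)})$ in the worst case, for $d$ model parameters. We obtain $\tilde O(\sqrt T)$ and $\tilde O(T^{-1/2})$.

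Sections 2 and 3 describe two obstacles, and Section 4 states the main theorem. All proofs are in the appendix.

## 2 Moments Do Not Determine the Right Regularizer

Let $\Theta$ be a compact convex subset of the unit ball of $\mathbb R^d$, and let the data lie in $\mathbb R^m$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

**Definition 2.1 (Linear shifts; Miller et al., 2021).** Let $A(\theta)=\Sigma_0+\Sigma(\theta)\in\mathbb R^{m\times m}$ and $b(\theta)=\mu_0+\mu(\theta)\in\mathbb R^m$ be affine in $\theta$. Let $z_0$ have mean zero and identity covariance. The map $\mathcal D$ is a linear shift if $\mathcal D(\theta)$ is the law of

$$z_\theta=A(\theta)z_0+b(\theta).$$

For $\kappa\ge2$, we call the shift *$\kappa$-bounded* if $\mathbb E\|z_0\|^4\le\kappa^4$ and $\|A\|,\|A^{-1}\|,\|b\|\le\kappa$ on $\Theta$.

By compactness, every full-rank linear shift with a finite fourth moment is $\kappa$-bounded for some $\kappa$. The performative effect need not be weak, and $z_0$ need not have a density.

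**Definition 2.2 (Regular losses).** A loss is *regular* if $\ell(z;\theta)=g(z;\theta)+\frac12z^\top H(\theta)z$, where $\|H(\theta)\|\le1$, the map $H$ is 1-Lipschitz, and

$$|g(z;\theta)-g(z';\theta')|\le\|z-z'\|+(1+\|z\|)\|\theta-\theta'\|.$$

Up to scaling, this covers the squared and Mahalanobis losses and least-squares regression. It also covers every Lipschitz function of a margin $\langle\theta,z\rangle$, such as the hinge, logistic and ramp losses.

For the squared loss, $\mathrm{PR}$ depends on the data only through its mean and covariance. This suggests tuning the regularizer from estimated moments. For other losses that approach fails.

**Theorem 2.3 (Linear shifts, matching moments).** *For each odd $k\ge3$ there are a regular loss and two $\sqrt{2k}$-bounded linear shifts $\mathcal D_\pm$, with $\Theta=[-1,1]$ and $m=2k$, such that:*

1. *for every $\theta$, the laws $\mathcal D_+(\theta)$ and $\mathcal D_-(\theta)$ have the same moments of all orders below $k$;*
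2. *$\Theta_{\rm PO}=\{-1\}$ under $\mathcal D_+$, while $\Theta_{\rm PO}=\{1\}$ under $\mathcal D_-$.*

The covariance determines $A(\theta)$ only up to an orthogonal factor. That factor may vary with $\theta$, and the loss can detect it.

## 3 Fixed Deployment Schedules Need Superpolynomially Many Samples

A second approach is to deploy randomly chosen models, fit the whole shift, and optimize the fit. We say that a learner has a *fixed schedule* if the $T$ models at which it samples are chosen independently of the data. Its output may depend on the data in any way.

**Theorem 3.1 (Linear shifts, finite samples).**

1. *Let $\Theta$ be the unit ball, let $k\ge3$ be odd, and let $m=2k$. There is a regular loss such that every fixed-schedule learner with $T\le\frac14(4d/k)^k$ samples has expected excess risk at least $2^{-k}/(12\sqrt k)$ on some $\sqrt{2k}$-bounded linear shift.*
2. *Let $\Theta=[-1,1]$, $m=1$ and $\ell(z;\theta)=\theta z$. Every learner with $T$ samples, adaptive or not, has $\mathbb E\,\mathcal E(\theta_T)\ge1/(4\sqrt T)$ on some 2-bounded linear shift. It also has $\sum_{t\le T}\mathbb E\,\mathcal E(\theta_t)\ge\sqrt T/4$ on some such shift.*

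Taking $k\approx\log_2d$ in the first part shows that a fixed schedule needs $d^{\Omega(\log d)}$ samples to reach an accuracy that is inverse polynomial in $d$. The second part is a standard two-point bound, recorded as a benchmark for the next section.

## 4 Learned Regularization Attains the Optimal Rate

We use the Regularized Repeated Empirical Risk Minimization (Reg-R-ERM) of Kabra and Patel, with one sample $z_t\sim\mathcal D(\theta_{t-1})$ per round and a regularizer that depends on past data:

$$\theta_t\in\arg\min_{\theta\in\Theta}\ \ell(z_t;\theta)+\lambda_tR_t(\theta),\tag{1}$$

$$R_t(\theta)=\|\theta-c_t\|+\tfrac12\|\theta-c_t\|^2,\qquad\lambda_t=(1+\|z_t\|)^2.$$

The regularizer is strongly convex. A *centering rule* computes $c_t\in\Theta$ from $z_1,\dots,z_t$, possibly at random. It knows $\Theta$, $\ell$ and $\kappa$, but not $A$, $b$ or the law of $z_0$.

Since $\ell(z_t;\cdot)$ is $\lambda_t$-Lipschitz, (1) returns $\theta_t=c_t$. Thus the penalty decides where retraining lands, and the whole difficulty is to learn the penalty.

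**Theorem 4.1 (Linear shifts, with learned regularization).** *Let $\ell$ be regular, $\kappa\ge2$ and $\delta\in(0,\frac12]$.*

1. *There is a centering rule such that, for every $\kappa$-bounded linear shift, with probability at least $1-\delta$,*
$$\mathcal E(\theta_t)\le C_0(\log et)^{C_0}\sqrt{\frac{\log(1/\delta)}{t}}\qquad\text{for all }t\ge1.$$
*Here $C_0$ depends only on $d,m,\kappa$.*

2. *For each horizon $T$ there is a centering rule, which collects its data in two batches, such that for every $\kappa$-bounded linear shift, with probability at least $1-\delta$,*
$$\mathcal E(\theta_T)\le(dm\kappa\log eT)^{C}\sqrt{\frac{\log(1/\delta)}{T}}.$$
*Here $C$ is an absolute constant.*

By the first part, the deployed models converge to $\Theta_{\rm PO}$ with regret $\tilde O(\sqrt T)$. If $\mathrm{PR}$ is strongly convex, as in the scalar problem of Kabra and Patel, then $\|\theta_t-\theta_{\rm PO}\|^2=\tilde O(t^{-1/2})$.

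By the second part, one round of adaptivity removes the barrier of Theorem 3.1(1). This part does not even need $\kappa$ to be known, since running it with $\kappa=\log T$ is valid for all large $T$. Theorem 3.1(2) shows that both rates are optimal up to logarithms.

The proof does not recover $A$, which is unidentifiable when $z_0$ has symmetries and poorly determined when it nearly has them. Instead, we show that a fitted shift differs from the true one by a nearly orthogonal matrix $W(\theta)$. The fit is accurate at $\theta$ whenever $W(\theta)$ approximately preserves the law of $z_0$. Short products of approximate symmetries are again approximate symmetries. We therefore choose the deployments so that every $W(\theta)$ is close to a short product of values that the data have tested.

## 5 Related Work

**Retraining and regularization.** Perdomo et al. (2020) and Mendler-Dünner et al. (2020) prove convergence to fixed points of retraining. Farina and Perdomo (2026) obtain stable mixtures without assumptions on $\mathcal D$. These results do not give optimality. Following Kabra and Patel (2024), Cyffers et al. (2025) characterize the best ridge penalty for linear regression in terms of the performative effect.

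**Performative optimality.** The closest work is Jagadeesan et al. (2022), whose elimination scheme we borrow. Their general bound scales with a zooming dimension, which can be as large as $d$. They do not need the loss to be Lipschitz in $\theta$, which we do. Miller et al. (2021) give convexity conditions for linear shifts and analyze a two-stage method for location shifts. Lin and Zrnic (2024) study plug-in methods more generally. Both methods use fixed schedules, so Theorem 3.1(1) applies to them. Hamaguchi et al. (2026) find stationary points for smooth losses and known parametric families.

**Techniques.** Our fitting step is the minimum-distance method of Yatracos (1985). Appendix C.3 adapts the dissociated-set argument of additive combinatorics (see Tao and Vu, 2006). Lemma C.2 is a quantitative relative of the Chow–Rashevskii theorem, and its use of a maximal determinant is in the spirit of Nagel, Stein and Wainger (1985).

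## 6 Conclusion

Under linear shifts, a regularizer that corrects retraining can be learned at the optimal rate, without convexity and without identifying the shift. Some questions remain:

- In Theorem 4.1(1), the power of the logarithm grows with the dimensions. Can the regret bound be made polynomial in them?
- Our rules perform exhaustive searches, and we have not optimized the exponent $C$. Which losses allow efficient computation?
- Can the bound on $\|A^{-1}\|$ be removed, so that the covariance may degenerate?

## A Proof of Theorem 2.3

We give the construction on the unit ball of $\mathbb R^d$, since Appendix B needs it there. Identify $\mathbb R^{2k}$ with $\mathbb C^k$.

**The shifts.** Let $z_0=\sqrt2(e^{i\psi_1},\dots,e^{i\psi_k})$, where the angles have density $1+\frac12\cos(\sum_j\psi_j)$ relative to the uniform law. Since $k\ge3$, any two angles are independent and uniform. Hence $z_0$ has mean zero and identity covariance, and $\|z_0\|=\sqrt{2k}$.

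Fix a unit vector $w$ and put $x=\langle w,\theta\rangle$. Let $\zeta_1,\dots,\zeta_k$ be the roots of $\zeta^k=-i2^{-k}$. Set $b=0$ and

$$A_+(\theta)=\operatorname{diag}(1-\zeta_jx),\qquad A_-(\theta)=\operatorname{diag}(1-\bar\zeta_jx).$$

The diagonal entries have modulus in $[\frac12,\frac32]$, so both shifts are $\sqrt{2k}$-bounded.

We have $\prod_j(1-\zeta_jx)=1+i(x/2)^k$. Thus, under $\mathcal D_s(\theta)$ with $s=\pm1$, the moduli of the coordinates are deterministic and do not depend on $s$, and the angles have density

$$p_s=1+\tfrac12\cos\Big(\sum_j\psi_j-s\alpha\Big),\qquad\alpha=\arctan\big((x/2)^k\big).$$

The Fourier coefficients of $p_+$ and $p_-$ differ only at $\pm(1,\dots,1)$. A monomial in the $z_j$ and $\bar z_j$ with either frequency has degree at least $k$. This proves the first claim.

**The loss.** On the set $\{\min_j|z_j|\ge1/\sqrt2\}$, which contains all the supports, define

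$$\ell(z;\theta)=\frac1{\sqrt{2k}}\operatorname{Im}\prod_j\frac{z_j}{|z_j|}.$$

Each factor $z_j/|z_j|$ is $\sqrt2$-Lipschitz there, so $\ell$ is 1-Lipschitz. Extend it to a 1-Lipschitz function on $\mathbb C^k$. Integrating against $p_s$ gives

$$\mathrm{PR}_s(\theta)=\frac{s\sin\alpha}{4\sqrt{2k}}.$$

Its unique minimizer is $-sw$. Taking $d=1$ and $w=1$ finishes the proof. ∎

## B Proof of Theorem 3.1

Suppose that two shifts satisfy $\mathrm{PR}_-=-\mathrm{PR}_+$, that these functions have range $[-\Delta,\Delta]$, and that the laws of the observations have KL divergence at most $\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Any output $\theta$ then satisfies

$$\mathbb E_+\mathcal E_+(\theta)+\mathbb E_-\mathcal E_-(\theta)=2\Delta+\mathbb E_+\mathrm{PR}_+(\theta)-\mathbb E_-\mathrm{PR}_+(\theta)\ge\Delta.\tag{2}$$

1. Use the shifts of Appendix A, for which $\Delta\ge2^{-k}/(6\sqrt k)$. Since $|p_+-p_-|\le|\alpha|$ and $p_-\ge\frac12$, one sample has $\mathrm{KL}\le\chi^2\le2(x/2)^{2k}$. For a uniformly random unit vector $w$,
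$$\mathbb E\langle w,\theta\rangle^{2k}\le(2k-1)!!/d^k\le(k/d)^k.$$
The law of the schedule does not depend on $w$ or $s$. So some $w$ has total divergence at most $2T(k/4d)^k\le\frac12$, and (2) applies.

2. Take $\mathcal D_\pm(\theta)=\mathcal N(\pm\Delta,1)$ with $\Delta=1/(2\sqrt T)$. The total divergence is $\frac12$. Apply (2) to $\theta_T$ for the first claim, and sum it over $t\le T$ for the second. ∎

## C Proof of Theorem 4.1

Since $\theta_t=c_t$, it suffices to say which models are deployed. Throughout, $C$ is an absolute constant and $C_0$ depends only on $d,m,\kappa$. Both may change from line to line. For a batch size $n$, we write $x\lesssim y$ if $x\le(dm\kappa\log en)^Cy$. Transposes of complex matrices are taken without conjugation. We assume that $\Theta$ has more than one point.

### C.1 Preliminaries

We use three standard facts.

**(F1) Nodes.** Let $\mathcal V$ be an $N$-dimensional space of continuous real functions on a compact set. There are points $x_1,\dots,x_N$ such that each $x$ has coefficients $a_i\in[-1,1]$ with $f(x)=\sum_ia_if(x_i)$ for all $f\in\mathcal V$. To see this, maximize $|\det(f_j(x_i))|$ for a basis $(f_j)$ and use Cramer's rule. These are the barycentric spanners of Awerbuch and Kleinberg (2008).

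**(F2) Uniform convergence.** Let a class $\{f_\omega\}$ contain the zero function and be indexed by a subset of $\mathbb R^\nu$ of diameter $L$. Suppose that $|f_\omega-f_{\omega'}|\le F\|\omega-\omega'\|$ pointwise. Then the expected supremum deviation between $n$-sample means and true means is at most $CL\|F\|_{L^2}\sqrt{\nu/n}$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35).

**(F3) Median of means.** Let $\beta\le\frac12$. From $n\ge C\log(1/\beta)$ independent copies of a variable with variance $\sigma^2$, the median-of-means estimate has error at most $C\sigma\sqrt{\log(1/\beta)/n}$ with probability at least $1-\beta$ (Lugosi and Mendelson, 2019).

For $a\ge1$, define the test functions

$$\mathcal F_a=\big\{z\mapsto\pm\big(g(Gz+c;\theta)-g(c;\theta)\big):\ \|G\|,\|c\|\le a,\ \theta\in\Theta\big\}.$$

They are $a$-Lipschitz and vanish at zero. For random vectors, or their laws, put

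$$\operatorname{dist}_a(x,y)=\sup_{f\in\mathcal F_a}\big(\mathbb Ef(x)-\mathbb Ef(y)\big).$$

If $a'\ge1$ and $\|G\|,\|c\|\le a'$, then composing affine maps gives

$$\operatorname{dist}_a(Gx+c,Gy+c)\le\operatorname{dist}_{2aa'}(x,y).\tag{3}$$

We measure how far a matrix $U$ is from preserving the law of $z_0$ by

$$\phi(U)=\kappa^{-1}\operatorname{dist}_\kappa(Uz_0,z_0).$$

Because $z_0$ has identity covariance,

$$\phi(I)=0,\qquad|\phi(U)-\phi(V)|\le\|U-V\|_F.\tag{4}$$

The class $\mathcal F_\kappa$ is invariant under orthogonal changes of variable. So for $U,V\in O(m)$,

$$\phi(UV)\le\phi(U)+\phi(V),\qquad\phi(U^\top)=\phi(U).\tag{5}$$

### C.2 Estimating the risk on a subset

Fix a nonempty compact set $S\subseteq\Theta$, a point $\theta^\circ\in S$, and a batch size $n$. Put

$$q=(d+1)^2,\qquad\eta=240q\kappa^5/\sqrt n,\qquad\Gamma=AA^\top.$$

The procedure below takes at most $(q+2)n$ samples, all at models in $S$.

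We may assume $\eta\le(dm\kappa\log en)^{-C}$ for a sufficiently large $C$. Otherwise, the procedure deploys $\theta^\circ$ for $n$ rounds and returns $g(0;\cdot)$, which estimates $\mathrm{PR}$ with error at most $\kappa^C\lesssim\eta$.

Call an affine map $A'$ *admissible* if $\|A'\|,\|A'^{-1}\|\le\kappa$ on $\Theta$.

**First batch.** Apply (F1) to the polynomials of degree at most two on $S$, and take $n$ samples at each node. Choose an admissible $A_1$, and an affine $b_1$ with $\|b_1\|\le\kappa$ on $\Theta$, whose implied first and second moments best match the empirical ones. The criterion is the sum, over nodes, of the norms of the two errors. Put $\Gamma_1=A_1A_1^\top$.

We have $\mathbb E\|z_\theta\|^4\le(2\kappa^2)^4$, so the criterion at $(A,b)$ has expectation at most $6q\kappa^4/\sqrt n$. With probability at least $0.9$, the fitted moments therefore differ from the true ones by at most $120q\kappa^4/\sqrt n$ in total over the nodes. Both moments are polynomials of degree at most two, so (F1) gives

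$$\|b_1-b\|\le\eta\quad\text{and}\quad\|\Gamma_1-\Gamma\|\le\eta\quad\text{on }S.\tag{6}$$

**Second batch.** Choose a distribution $\pi$ on $S$, which may depend on the first batch. It is specified in C.3 and C.5. Draw $y_1,\dots,y_n\sim\mathcal D(\theta^\circ)$. Independently, draw $n$ pairs $(\vartheta,x)$ with $\vartheta\sim\pi$ and $x\sim\mathcal D(\vartheta)$.

**Selection.** Consider the admissible $A'$ with $\|A'A'^\top-\Gamma_1\|\le\eta$ on $S$. Let $\mathcal A$ be an $\eta$-net inside this set, in the supremum norm over $\Theta$, with $|\mathcal A|\le(3\kappa/\eta)^{m^2(d+1)}$. For $A'\in\mathcal A$, let $\mathcal D_{A'}(\theta)$ be uniform on the points

$$A'(\theta)A'(\theta^\circ)^{-1}\big(y_j-b_1(\theta^\circ)\big)+b_1(\theta),\qquad j\le n.$$

For each ordered pair $A',A''\in\mathcal A$, choose a test $f(\theta,\cdot)\in\mathcal F_{2\kappa^3}$ that attains $\operatorname{dist}_{2\kappa^3}(\mathcal D_{A'}(\theta),\mathcal D_{A''}(\theta))$. The choice can be made measurably, since it maximizes a continuous function over a compact parameter set. Let $\hat f$ be the median-of-means estimate of $\mathbb Ef(\vartheta,x)$. Let $\hat A\in\mathcal A$ minimize

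$$\operatorname{score}(A')=\max_f\Big|\hat f-\int\mathbb E_{z\sim\mathcal D_{A'}(\theta)}f(\theta,z)\,d\pi(\theta)\Big|,$$

where the maximum runs over the $|\mathcal A|^2$ tests. The output is the continuous function

$$\widehat{\mathrm{PR}}(\theta)=\mathbb E_{z\sim\mathcal D_{\hat A}(\theta)}g(z;\theta)+\tfrac12\operatorname{tr}\big(H(\theta)(\Gamma_1+b_1b_1^\top)(\theta)\big).$$

For the analysis, define

$$B_{A'}(\theta)=A'(\theta)A'(\theta^\circ)^{-1}A(\theta^\circ),\qquad B=B_{\hat A},$$

$$W=A^{-1}B,\qquad U=(WW^\top)^{-1/2}W.$$

Then $B$ is affine, with $\|B\|,\|B^{-1}\|\le\kappa^3$ on $\Theta$. Each $U(\theta)$ is orthogonal, and $U(\theta^\circ)=I$.

**Lemma C.1.** *With probability at least $0.7$, (6) holds together with the following:*

1. *$\|BB^\top-\Gamma\|\le\kappa^C\eta$ and $\|U-W\|\le\kappa^C\eta$ on $S$;*
2. *$\int\phi(U(\theta))\,d\pi(\theta)\lesssim\eta$;*
3. *$|\widehat{\mathrm{PR}}(\theta)-\mathrm{PR}(\theta)|\lesssim\eta+\phi(U(\theta))$ for all $\theta\in S$.*

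*Proof.* Assume (6), and abbreviate $\operatorname{dist}=\operatorname{dist}_{2\kappa^3}$.

On $S$ we have $\|\hat A\hat A^\top-\Gamma\|\le2\eta$. Hence $G=\hat A(\theta^\circ)^{-1}A(\theta^\circ)$ satisfies $\|GG^\top-I\|\le2\kappa^2\eta$. Since $B=\hat AG$, we get $\|BB^\top-\Gamma\|\le3\kappa^4\eta$ and $\|WW^\top-I\|\le3\kappa^6\eta$. The singular value decomposition gives $\|U-W\|\le\|WW^\top-I\|$. This proves claim 1.

Write $y_j=A(\theta^\circ)\xi_j+b(\theta^\circ)$, where the $\xi_j$ are independent copies of $z_0$. Let $\xi$ be uniform on $\xi_1,\dots,\xi_n$. The functions in $\mathcal F_{4\kappa^6}$ are Lipschitz in $(G,c,\theta)$ with coefficient $\lesssim1+\|z\|$. By (F2), $\operatorname{dist}_{4\kappa^6}(\xi,z_0)\lesssim\eta$ with probability at least $0.9$.

For $\theta\in S$, the $j$th atom of $\mathcal D_{A'}(\theta)$ is within $(\kappa^2+1)\eta$ of $B_{A'}(\theta)\xi_j+b(\theta)$. By (3),

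$$\operatorname{dist}\big(\mathcal D_{A'}(\theta),\,B_{A'}(\theta)z_0+b(\theta)\big)\lesssim\eta\qquad(A'\in\mathcal A,\ \theta\in S).\tag{7}$$

By (6), some $A_*\in\mathcal A$ is within $\eta$ of $A$. Then $\|B_{A_*}-A\|\le(\kappa^2+1)\eta$, so (7) gives $\operatorname{dist}(\mathcal D_{A_*}(\theta),\mathcal D(\theta))\lesssim\eta$ on $S$.

Given the first batch and the $y_j$, the tests are fixed and have variance $\lesssim1$. By (F3) and a union bound, every $\hat f$ has error $\lesssim\eta$ with probability at least $0.9$. Thus $\operatorname{score}(\hat A)\le\operatorname{score}(A_*)\lesssim\eta$. The test for the pair $(\hat A,A_*)$ now yields

$$\int\operatorname{dist}\big(\mathcal D_{\hat A}(\theta),\mathcal D_{A_*}(\theta)\big)\,d\pi\le\operatorname{score}(\hat A)+\operatorname{score}(A_*)\lesssim\eta.$$

With (7), this gives $\int\operatorname{dist}(Bz_0+b,Az_0+b)\,d\pi\lesssim\eta$. Applying (3) to the map $z\mapsto A^{-1}(z-b)$, with $a=\kappa$ and $a'=\kappa^2$, we obtain $\int\phi(W)\,d\pi\lesssim\eta$. Claim 2 follows from claim 1 and (4).

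Finally, $y\mapsto g(A(\theta)y+b(\theta);\theta)$ belongs to $\mathcal F_\kappa$ up to an additive constant. Therefore

$$|\mathbb Eg(Bz_0+b;\theta)-\mathbb Eg(Az_0+b;\theta)|\le\kappa\,\phi(W(\theta)).$$

Combining this with (7), and using (6) for the quadratic term, proves claim 3. ∎

It remains to choose $\pi$ so that the average in claim 2 controls $\sup_S\phi(U)$.

### C.3 Proof of part 1

**Counting functions.** Let $\Omega$ be the set of pairs $\omega=(A',B')$ of affine matrix-valued maps on $\Theta$ whose values and inverses have norm at most $\kappa^3$. It contains $(A,B)$. It is a compact subset of a space of dimension $\nu\le2m^2(d+1)$, which we equip with the supremum norm over $\Theta$. On its complex neighborhood $\Omega'$ of radius $1/(2\kappa^3)$, values and inverses have norm at most $2\kappa^3$.

Consider holomorphic maps $\Omega'\to\mathbb C^{m\times m}$ of norm at most $e$. A family of such maps with pairwise uniform distance at least $\eta$ on $\Omega$ has at most

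$$\exp\big(C_0\log^{\nu+1}(e/\eta)\big)\tag{8}$$

members. This is the classical bound of Kolmogorov and Tikhomirov (1959). It follows by covering $\Omega$ with $C_0$ small polydiscs, truncating each Taylor series at degree $C_0\log(e/\eta)$, and rounding the coefficients. Let $K\ge2$ be the least integer such that $2^K$ exceeds (8).

**The design.** By the usual volume bound, $S$ splits into at most $(5/\rho)^d$ cells such that $\theta-\theta'\in\rho(\Theta-\Theta)$ within each cell. In a given cell, fix a point $\bar\theta$ and define

$$G_\theta(\omega)=\big(A'(\bar\theta)^{-1}B'(\bar\theta)\big)^{-1}A'(\theta)^{-1}B'(\theta).$$

An affine map varies over a cell by at most $2\rho$ times its supremum norm. Taking $\rho=\kappa^{-C}/K$ therefore ensures $\|G_\theta-I\|\le1/K$ on $\Omega'$. Products of at most $K$ of these functions are holomorphic and have norm at most $e$.

For a list $\vartheta_1,\dots,\vartheta_k$ in the cell, with $k\le K$, write $P_J=\prod_{j\in J}G_{\vartheta_j}$, with the factors in increasing order. Call the list *separated* if these $2^k$ functions have pairwise uniform distance at least $4\eta(1-1/K)^k$ on $\Omega$. The empty list is separated. No list of length $K$ is separated, by (8) and $(1-1/K)^K\ge\frac14$. Choose a longest separated list.

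Let $S_0$ consist of these lists and the points $\bar\theta$, over all cells, and let $\pi$ be uniform on $S_0$. The construction uses no unknown quantity, and both $K$ and $|S_0|$ are at most $C_0(\log en)^{C_0}$.

**Extrapolation.** Append any point $\theta$ of a cell to that cell's list. The longer list is not separated, so two of its products are too close. They cannot both omit $G_\theta$. They cannot both contain it either, because

$$\|(P_J-P_{J'})G_\theta\|\ge(1-1/K)\|P_J-P_{J'}\|.$$

Hence $\|P_JG_\theta-P_{J'}\|\le4\eta$ on $\Omega$ for some $J,J'$. Since $\|P_J^{-1}\|\le4$,

$$\|G_\theta-P_J^{-1}P_{J'}\|\le16\eta\quad\text{on }\Omega.\tag{9}$$

Evaluate (9) at $\omega=(A,B)$, on the event of Lemma C.1. By claim 1 of that lemma, each $G_\vartheta^{\pm1}$ is within $\kappa^C\eta$ of $(U(\bar\theta)^\top U(\vartheta))^{\pm1}$. Replace the factors in (9) by these orthogonal matrices one at a time. All partial products have norm at most 16, so the total error is at most $K\kappa^C\eta$. By (4) and (5),

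$$\phi(U(\theta))\le(4K+1)\max_{\vartheta\in S_0}\phi(U(\vartheta))+\sqrt m\,K\kappa^C\eta.$$

The maximum is at most $|S_0|\int\phi(U)\,d\pi$. Lemma C.1 therefore gives, with probability at least $0.7$,

$$\sup_S|\widehat{\mathrm{PR}}-\mathrm{PR}|\le C_0(\log en)^{C_0}/\sqrt n.\tag{10}$$

**Elimination.** Start with $S_1=\Theta$. In phase $j$, take $S=S_j$ and $n=4^j$, and let $\varepsilon_j$ be the right side of (10). Run the procedure $O(\log(ej/\delta))$ times independently, and let $\widehat{\mathrm{PR}}_j$ be the pointwise median of the outputs. By Hoeffding's inequality, a majority of the runs satisfy (10), except with probability $\delta/(2j^2)$. In that case the median satisfies (10) too. Define the compact set

$$S_{j+1}=\Big\{\theta\in S_j:\widehat{\mathrm{PR}}_j(\theta)\le\min_{S_j}\widehat{\mathrm{PR}}_j+2\varepsilon_j\Big\}.$$

With probability at least $1-\delta$, every phase succeeds. By induction, $S_{j+1}$ then contains $\Theta_{\rm PO}$, and all its points have excess risk at most $4\varepsilon_j$.

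A round $t$ in phase $j+1$ satisfies $4^j\le t\le C_04^j\log(ej/\delta)$, which gives the stated bound. In the first phase, $t\le C_0\log(1/\delta)$, and the bound follows from $\mathcal E\le\kappa^C$. ∎

### C.4 Short products of approximate symmetries

The design above is too large for part 2. We replace it by polynomially many line segments, using the next lemma.

Let $m\ge2$ and $p=m(m-1)/2$. Fix a Frobenius-orthonormal basis $E_1,\dots,E_p$ of the skew-symmetric matrices, and use it to identify them with $\mathbb R^p$. The *velocity* of a curve $\gamma$ in $O(m)$ is the skew-symmetric matrix $\gamma'\gamma^\top$.

**Lemma C.2.** *Let $r,\varepsilon\in(0,\frac12]$ and $Q=m\log(e/\varepsilon)/r$. Let $\gamma_1,\dots,\gamma_N:[0,1]\to O(m)$ extend holomorphically, with norm at most 2, to the complex $r$-neighborhood of $[0,1]$. Suppose that $\int_0^1\phi(\gamma_i(s))\,ds\le\varepsilon$ for every $i$. Let $\mathcal K$ be the symmetric convex hull of all their velocities and of $\varepsilon E_1,\dots,\varepsilon E_p$.*

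*If $v:[0,1]\to O(m)$ is a $C^1$ curve with $v(0)=I$ and velocity in $\Lambda\mathcal K$, where $\Lambda\ge1$, then*

$$\phi(v(1))\le Q^C\Lambda\varepsilon.$$

*Proof.* We first record a derivative bound. Suppose that $f$ is holomorphic with $|f|\le L$ on the $(r/2)$-neighborhood of $[0,1]$. Suppose also that $|f|\le a\le L$ on a subinterval of length $\rho\le r/4$. Then, on that subinterval,

$$|f'|\le C\,a\log^2(eL/a)/\rho.\tag{11}$$

Indeed, the Taylor polynomial of degree $j$ at any point of the subinterval has error at most $L2^{-j}$ on it. Take $j=\lceil\log_2(2L/a)\rceil$ and apply Markov's inequality for polynomials.

Add the curves $s\mapsto\exp(s\varepsilon E_l)$, $l\le p$, to the family. They satisfy the hypotheses by (4), and their velocities are $\varepsilon E_l$.

**Step 1: an extremal word.** For a word $(i_1,\dots,i_k)$ and $u\in[0,1]^k$, define

$$\Phi(u)=\gamma_{i_1}(u_1)\cdots\gamma_{i_k}(u_k).$$

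Let $J(u)$ be the $p\times k$ matrix with columns $\Phi^\top\partial_j\Phi$. Put $M=JJ^\top$ and $D=\det M$. We maximize $2^{-k}D(u)$ over all words and all $u$.

Cauchy's estimate gives $D\le(4km/r^2)^p$. The word made of the $p$ added curves has $D(0)=\varepsilon^{2p}$. Hence the maximum is attained, and a maximizing word and point $u^*$ satisfy

$$k\le Q^C,\qquad D^*:=D(u^*)\ge e^{-Q^C}.$$

Fix this word.

Now append a factor $\gamma_i(s)$ with velocity $Y$. The new columns are the old columns and $Y$, all conjugated by $\gamma_i(s)$. Conjugation by an orthogonal matrix is an isometry of $\mathbb R^p$, so the new determinant is $\det(M+YY^\top)$, with $Y$ viewed as a vector. Wherever $D(u)>0$, maximality gives

$$D(u)\big(1+Y^\top M(u)^{-1}Y\big)\le2D^*.$$

By convexity of the quadratic form,

$$D(u)\ge D^*/2\quad\Longrightarrow\quad Y^\top M(u)^{-1}Y\le3\ \text{ for all }Y\in\mathcal K.\tag{12}$$

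**Step 2: a cube on which velocities can be lifted.** Fix $Y\in\mathcal K$. View $D$ and the entries of $J^\top\operatorname{adj}(M)Y$ as functions of one coordinate $u_j$, with the other coordinates real. They are holomorphic on the $(r/2)$-neighborhood of $[0,1]$. The columns of $J$ have norm at most $8\sqrt m/r$ there, so these functions are bounded by $e^{Q^C}$.

Since $0\le D\le D^*$ on $[0,1]^k$, (11) gives $|\partial_jD|\le Q^CD^*$. So there is a cube $\mathcal B\subseteq[0,1]^k$ containing $u^*$, of side $\rho=Q^{-C}\le r/4$, on which $D\ge D^*/2$. On $\mathcal B$, define

$$V_Y=J^\top M^{-1}Y.$$

Then $JV_Y=Y$, and $\|V_Y\|^2=Y^\top M^{-1}Y\le3$ by (12).

The entries of $D\cdot V_Y=J^\top\operatorname{adj}(M)Y$ are thus at most $2D^*$ in absolute value on $\mathcal B$. By (11), their partial derivatives there are at most $Q^CD^*$. The quotient rule gives

$$|\operatorname{div}V_Y|\le Q^C\quad\text{on }\mathcal B,\ \text{uniformly in }Y\in\mathcal K.\tag{13}$$

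**Step 3: following the curve.** Let $\mathcal B'$ be the concentric cube of side $\rho(1-\frac1{2k})$. It has at least half the volume of $\mathcal B$. Choose $\tau=Q^{-C}$ so that $\tau\le\rho/(8k)$ and $\tau$ times the bound in (13) is at most 1.

Reparametrize $v$ on $[0,\Lambda]$, so that its velocity $Y(s)$ lies in $\mathcal K$. On an interval $[s_0,s_1]$ of length at most $\tau$, solve

$$u'(s)=-V_{Y(s)}(u(s)),\qquad u(s_0)\in\mathcal B'.$$

The speed is less than 2, so the solution stays in $\mathcal B$. The flow map $F:\mathcal B'\to\mathcal B$ is injective. By (13) and Liouville's formula, its Jacobian determinant is at least $1/e$.

Along a solution, $\frac d{ds}\Phi(u(s))=-\Phi(u(s))Y(s)$, while $v'=Yv$. Hence $\Phi(u(s))v(s)$ is constant, and

$$v(s_1)v(s_0)^\top=\Phi(F(u))^\top\Phi(u)\qquad\text{for every }u\in\mathcal B'.$$

Put $h(u)=\sum_j\phi(\gamma_{i_j}(u_j))$. Its average over $\mathcal B$ is at most $k\varepsilon/\rho$. By (5),

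$$\phi\big(v(s_1)v(s_0)^\top\big)\le h(u)+h(F(u)).$$

Average over $u\in\mathcal B'$ and change variables in the second term. This bounds the left side by $2(1+e)k\varepsilon/\rho$. Finally, divide $[0,\Lambda]$ into $\lceil\Lambda/\tau\rceil$ such intervals and apply (5) once more. ∎

### C.5 Proof of part 2

Take $S=\Theta$.

**The design.** Let $\mathcal V$ be spanned by the products of a polynomial of degree at most two with an entry of $\Gamma_1^{-1}$. Let $\mathcal W$ be the space of functions on $\Theta^2$ spanned by

$$(\theta,\theta')\mapsto\langle\nabla f(\theta),\theta'-\theta\rangle\,h(\theta),\qquad f,h\in\mathcal V.$$

This space is known after the first batch, and its dimension $N$ is at most $q^2m^4$. Let $(\vartheta_i,\vartheta_i')$, $i\le N$, be its nodes from (F1). The distribution $\pi$ picks $i$ uniformly and then picks a uniform point on the segment $[\vartheta_i,\vartheta_i']$.

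We show that $\sup_\Theta\phi(U)\lesssim\eta$ on the event of Lemma C.1. If $m=1$, continuity forces $U\equiv1$, so assume $m\ge2$.

**Holomorphic extension.** Restrict all maps to a segment $\theta+s(\theta'-\theta)$ in $\Theta$, and let $s$ range over the complex $r$-neighborhood of $[0,1]$, with $r=\kappa^{-C}$. There $A^{-1}$ and $A_1^{-1}$ have norm at most $2\kappa$.

The matrices $BB^\top-\Gamma$ and $\Gamma_1-\Gamma$ are quadratic in $s$ and have norm at most $\kappa^C\eta$ on $[0,1]$. By interpolation, the same holds on the neighborhood. In particular,

$$WW^\top-I=A^{-1}(BB^\top-\Gamma)A^{-\top}$$

has norm at most $\kappa^C\eta\le\frac12$. The binomial series therefore extends $U$ holomorphically, with $\|U\|\le\kappa^C$. Since $\|U\|=1$ on $[0,1]$, shrinking $r$ by a further power of $\kappa$ ensures $\|U\|\le2$.

Now $W=A^\top\Gamma^{-1}B$. So the matrix $W_1=A^\top\Gamma_1^{-1}B$, whose entries lie in $\mathcal V$, satisfies

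$$\|U-W_1\|\le\kappa^C\eta\tag{14}$$

on the neighborhood.

**Spanning the velocities.** Let $Y(\theta,\theta')$ be the velocity at $s=0$ of the curve $s\mapsto U(\theta+s(\theta'-\theta))$. By (14) and Cauchy's estimate, it is within $\kappa^C\eta$ of

$$\big(\partial_{\theta'-\theta}W_1\big)(\theta)\,W_1(\theta)^\top.$$

The entries of this last matrix lie in $\mathcal W$. By (F1),

$$Y(\theta,\theta')=\sum_{i\le N}a_iY(\vartheta_i,\vartheta_i')+Z,\qquad|a_i|\le1,\quad\|Z\|_F\lesssim\eta.\tag{15}$$

The remainder $Z$ is skew-symmetric, because all the other terms are.

Let $\gamma_i$ be $U$ along the $i$th design segment. By Lemma C.1,

$$\int_0^1\phi(\gamma_i(s))\,ds\le N\int\phi(U)\,d\pi\le\varepsilon$$

for some $\varepsilon$ with $\eta\le\varepsilon\lesssim\eta$. Our standing assumption on $\eta$ gives $\varepsilon\le\frac12$. With $\mathcal K$ as in Lemma C.2, (15) shows that every $Y(\theta,\theta')$ lies in $\Lambda\mathcal K$, for some $1\le\Lambda\lesssim1$.

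**Extrapolation.** For $\theta\in\Theta$, put $\theta(s)=\theta^\circ+s(\theta-\theta^\circ)$ and $v(s)=U(\theta(s))$. Then $v(0)=I$, and $v$ has velocity

$$Y(\theta(s),\theta)-Y(\theta(s),\theta^\circ)\in2\Lambda\mathcal K.$$

Lemma C.2 gives $\phi(U(\theta))\lesssim\eta$. By Lemma C.1, with probability at least $0.7$,

$$\sup_\Theta|\widehat{\mathrm{PR}}-\mathrm{PR}|\lesssim n^{-1/2}.$$

Run $L=O(\log(1/\delta))$ independent copies of the procedure, with all first batches taken before all second batches, and with $n=\lfloor(T-1)/(L(q+2))\rfloor$. If $n=0$, the claim follows from $\mathcal E\le\kappa^C$. Otherwise, the pointwise median of the outputs satisfies the last display with probability at least $1-\delta$. Let $c_T$ minimize this median. Then $\mathcal E(\theta_T)$ is at most twice the uniform error, which is the stated bound. ∎
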